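# A sharp threshold for the size of conditioning sets in causal discovery from autocorrelated Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence (CI) based causal discovery must balance the size of its conditioning sets against the effect size of its tests. If each variable has at most $d$ parents, all lagged, then exact tests need only $d$ conditions. PCMCI$^+$ [Runge, 2020] counters autocorrelation by conditioning on the parents of both ends of a link, which takes up to $2d-1$ conditions. This paper shows that, in the worst case, the number $2d-1$ cannot be lowered by any method that sees only partial correlations with additive error. For every fixed $d\ge2$ there are two linear Gaussian processes on $N$ variables, with coefficients $0.95$ and $0.5$, in which one variable has disjoint parent sets. Yet all their partial correlations with at most $2d-2$ conditions, at all lags, agree up to an error exponentially small in $N$. The threshold is sharp on Gaussian autoregressions with bounded lags, coefficients and noise of order one, and standard deviations at most $\sigma$. The tolerable error is $1/\sigma$, up to logarithmic factors, for every size from $d$ to $2d-2$. At size $2d-1$ it is independent of $\sigma$, and $O(\log(N\sigma))$ time steps suffice. If $d$ also counts contemporaneous parents, tests with $2d$ conditions that reach back one mixing time identify the Markov equivalence class under a likelihood gap assumption.

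## 1 INTRODUCTION

CI-based methods such as the PC algorithm [Spirtes et al., 2000] learn a causal graph from a sequence of independence tests. They prefer tests of low *order*, meaning few conditions, because every added condition makes estimation harder. In time series a second concern pulls the other way. Under strong autocorrelation, a true link can have a tiny *effect size* (absolute population partial correlation) given a small conditioning set.

The momentary conditional independence (MCI) test [Runge et al., 2019] therefore conditions on the parents of both cause and effect. Runge [2020] builds PCMCI$^+$ on this test, proves an effect size gain for one of its steps, and conjectures further gains. Gerhardus and Runge [2020] prove a related gain with latent confounders. These results compare particular rules for choosing conditioning sets. They leave open whether a better rule could withstand autocorrelation with smaller sets.

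The general lower bounds I know of concern exact tests. They describe what low-order independencies identify [Wienöbst and Liśkiewicz, 2020; Kocaoglu, 2023] or count the tests required [Franquesa Monés et al., 2026]. They cannot answer the question, since exact tests of order $d$ already find $d$ lagged parents. Uhler et al. [2013] show that small partial correlations are common, and Kelner et al. [2020] give ill-conditioned examples on which particular algorithms fail. Neither rules out other choices of conditioning sets. On the positive side, Misra et al. [2020] learn undirected Gaussian models from independent samples, without a condition number bound, by regressing on $2d$ variables.

Here I show that strong autocorrelation raises the necessary order to $2d-1$, exactly that of the MCI test of a true link. The result holds for linear Gaussian processes and covers every method that relies on partial correlations known up to an additive error. There is no gradual trade-off in the worst case: raising the order from $d$ to $2d-2$ gains at most a logarithmic factor, and one more condition removes the dependence on autocorrelation.

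Section 2 introduces the setting and the example behind the lower bound. Section 3 gives matching algorithms and states the results. All proofs are in the Supplementary Material (SM).

## 2 TIME SERIES CAUSAL DISCOVERY

### 2.1 PRELIMINARIES

Let $\mathbf X_t=(X^1_t,\dots,X^N_t)$ be the stationary solution of a stable linear structural causal model. Its noise terms $\eta^j_t$ are independent centered Gaussians of positive variance. Its time series graph $\mathcal G$ is acyclic and has lags at most $\tau_{\max}$. Eliminating the contemporaneous links gives

$$\mathbf X_t=\sum_{\tau=1}^{\tau_{\max}}A_\tau\mathbf X_{t-\tau}+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Omega).\tag{1}$$

Write $\mathbf X^-_t$ for the set of variables at times $t-\tau_{\max},\dots,t-1$. Let $\mathcal B_j\subseteq\mathbf X^-_t$ consist of those with a nonzero coefficient in row $j$ of (1).

Without contemporaneous links, $\mathcal B_j$ is the parent set $\mathcal P(X^j_t)$. With such links and under Faithfulness, it consists of the lagged parents of $X^j_t$ and of its contemporaneous ancestors. This is the set returned by the lagged phase of PCMCI$^+$ [Runge, 2020, Lemma 1]. Our main task is to find all $\mathcal B_j$.

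**Assumptions 1.** Fix $d\ge2$, $K\ge2$ and $\tau_{\max}\ge1$. For $\sigma\ge2$, the class $\mathcal M(\sigma)$ contains the above processes, with any $N$, for which:

1. $|\mathcal B_j|\le d$ for all $j$, and all nonzero entries of the $A_\tau$ have modulus in $[1/K,K]$;
2. $\Omega\succeq I/K$ and $\Omega_{jj}\le K$ for all $j$;
3. every variable has standard deviation at most $\sigma$.

Since the innovations have size of order one, $\sigma$ measures how much a variable can inherit from the past. An AR(1) process with coefficient $a$ and unit noise has standard deviation $(1-a^2)^{-1/2}$. Faithfulness is not assumed.

### 2.2 CI-BASED METHODS

Let $\rho(u,v\mid\mathcal S)$ denote the partial correlation of two variables given a set $\mathcal S$. The MCI test of a lagged link $u\to v$ uses $\mathcal S=(\mathcal P(v)\setminus\{u\})\cup\mathcal P(u)$.

The following definition extends effect size from single tests to whole methods, in the spirit of statistical queries [Kearns, 1998].

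**Definition 1 (Tolerance).** A *$\delta$-oracle* answers a query $(u,v,\mathcal S)$ with any number $\hat\rho$ within $\delta$ of $\rho(u,v\mid\mathcal S)$. A *CI-based method of order $M$* accesses the process only through queries with $|\mathcal S|\le M$. It *tolerates* $\delta$ if it returns all $\mathcal B_j$ with probability greater than $1/2$, for every process in $\mathcal M(\sigma)$ and every $\delta$-oracle. Let $\delta^*(M,\sigma)$ be the supremum of the $\delta$ tolerated by some method of order $M$.

A method may be adaptive and randomized, and may run any number of tests at any lags. It may rank variables by their test statistics, as PCMCI$^+$ does, and may restore deleted links. A significance test with critical value $\delta$ cannot tell smaller effects from zero, so $\delta^*$ is the effect size that even the best method must be able to resolve.

### 2.3 AUTOCORRELATION

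Consider a $d\times d$ table of strongly autocorrelated quantities $R^{kl}$. Each is the end $R^{kl}=W^{kl,m}$ of its own chain

$$W^{kl,n}_t=aW^{kl,n}_{t-1}+bW^{kl,n-1}_{t-1}+\eta^{kl,n}_t,\qquad n=1,\dots,m,\tag{2}$$

where $W^{kl,0}=0$. Add noisy row sums and column sums,

$$U^k_t=b\sum_{l=1}^dR^{kl}_{t-1}+\eta^{U,k}_t,\qquad V^l_t=b\sum_{k=1}^dR^{kl}_{t-1}+\eta^{V,l}_t.\tag{3}$$

The *row process* and the *column process* differ only in their last variable, which is, respectively,

$$Y_t=b\sum_{k=1}^dU^k_{t-1}+\eta^Y_t\qquad\text{or}\qquad Y_t=b\sum_{l=1}^dV^l_{t-1}+\eta^Y_t.\tag{4}$$

All noise terms are standard Gaussian. Both processes have $N=d^2m+2d+1$ variables, each with at most $d$ parents.

For $a=0.95$ and $b=0.5$, values within the range of the experiments in Runge [2020], each step of a chain amplifies slow fluctuations by $b/(1-a)=10$. For $a+b<1$ the variances stay bounded in $m$. The large variances are thus caused by autocorrelation.

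In both processes $Y_t$ is the scaled grand total of the table, up to noise of order one. Suppose the row process is true and we condition on the $d$ column sums. Little is then left of $Y_t$, while each row sum still fluctuates widely. The true parents therefore look independent of $Y_t$. They become visible once $d-1$ row sums are added to the conditions, at order $2d-1$. Theorem 1 shows that no other test of lower order helps.

## 3 THE THRESHOLD AT ORDER $2d-1$

### 3.1 ALGORITHMS

PC and PCMCI$^+$ discard a link after one insignificant test. Algorithm 1 instead accepts a whole candidate set, and only if no enlargement of it reveals a dependence. This way of checking a neighborhood is due to Bresler et al. [2013] and Misra et al. [2020] for undirected models.

> **Algorithm 1** (lagged phase)
>
> **Require:** order $M\ge d$, threshold $\delta$
>
> 1. For each $j$, go through the sets $\mathcal S\subseteq\mathbf X^-_t$ with $|\mathcal S|\le d$ by increasing size.
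> 2. Accept $\mathcal S$ if $|\hat\rho(v,X^j_t\mid\mathcal A)|\le\delta$ whenever $\mathcal S\subseteq\mathcal A\subseteq\mathbf X^-_t$, $|\mathcal A|\le M$ and $v\in\mathbf X^-_t\setminus\mathcal A$.
> 3. **Return** the first accepted set for each $j$.

With long contemporaneous paths, $\mathcal B_j$ can be large although every variable has few parents. Algorithm 2 covers this case by checking whole graphs. A *candidate* is an acyclic time series graph with lags at most $\tau_{\max}$ and at most $d$ parents per variable, lagged or contemporaneous. Checking a graph by conditioning on two parent sets goes back to Shipley [2000], and choosing the sparsest graph follows Raskutti and Uhler [2018].

> **Algorithm 2** (lagged and contemporaneous links)
>
> **Require:** threshold $\delta$, horizon $w$
>
> 1. For a candidate $\mathcal H$, let $\mathcal D_j$ be the non-descendants of $X^j_t$ in $\mathcal H$ at lags $0,\dots,w+\tau_{\max}$.
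> 2. Accept $\mathcal H$ if $|\hat\rho(v,X^j_t\mid\mathcal A)|\le\delta$ for all $j$ whenever $\mathcal P_{\mathcal H}(X^j_t)\subseteq\mathcal A\subseteq\mathcal D_j$, $|\mathcal A|\le2d$ and $v\in\mathcal D_j\setminus\mathcal A$.
> 3. **Return** an accepted candidate with the fewest links.

### 3.2 THEORETICAL RESULTS

We begin with the lower bound. Let $\rho$ and $\rho'$ refer to the row and the column process.

**Theorem 1 (Indistinguishability below order $2d-1$).** *Let $d\ge2$, $m\ge1$, $0<a<1$ and $b>0$. For all variables $u,v$ and all sets $\mathcal S$ of at most $2d-2$ other variables, at arbitrary times,*

$$|\rho(u,v\mid\mathcal S)-\rho'(u,v\mid\mathcal S)|\le C\gamma,\qquad \gamma=\Big(\frac{m}{(1-a)^2}\Big)^{d}\Big(\frac{1-a}{b}\Big)^{m},$$

*where $C$ depends only on $d$ and $b$.*

*Every link of either process has MCI effect size $a/\sqrt{1+a^2}$ or $b/\sqrt{1+b^2}$. The MCI test of $U^1_{t-1}\to Y_t$ in the row process has order $2d-1$, and the same test has value $0$ in the column process. Both processes can be made adjacency faithful by changes of their coefficients that move all partial correlations arbitrarily little.*

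For $a=0.95$, $b=0.5$ and fixed $d$, the difference is $O(m^d10^{-m})$, while all MCI effect sizes exceed $0.44$. The network may also be kept fixed: for $m=2d+1$ the difference is $O(1-a)$ as $a\to1$.

This bound is tight up to logarithmic factors.

**Theorem 2 (Sharp threshold).** *Under Assumptions 1 there are $c,C>0$, depending only on $d,K,\tau_{\max}$, such that*

$$\frac c\sigma\le\delta^*(M,\sigma)\le\frac{C(\log\sigma)^d}{\sigma}\quad\text{for }d\le M\le2d-2,$$

$$\delta^*(M,\sigma)\ge c\quad\text{for }M\ge2d-1.$$

*Algorithm 1 attains both lower bounds on $\delta^*$.*

The gain at order $2d-1$ carries over to a single observed trajectory, which may be much shorter than the mixing time.

**Theorem 3 (Finite samples).** *Under Assumptions 1 there are $\delta,C>0$, depending only on $d,K,\tau_{\max}$, with the following property. Let $0<\alpha<1/2$ and $T\ge C\log(N\sigma/\alpha)$. Run Algorithm 1 with $M=2d-1$ and threshold $\delta$ on the uncentered sample partial correlations of $T+\tau_{\max}$ consecutive time steps. Then it returns all $\mathcal B_j$ with probability at least $1-\alpha$.*

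Next, let $d$ count all parents. The best linear Gaussian fit on a candidate $\mathcal H$ loses the expected log-likelihood

$$\ell(\mathcal H)=\tfrac12\sum_j\log\operatorname{Var}\big(X^j_t\mid\mathcal P_{\mathcal H}(X^j_t)\big)-\tfrac12\log\det\Omega$$

per time step. The *likelihood gap* $\Delta$ is the minimum of $\ell$ over candidates that have no more links than $\mathcal G$ and are not Markov equivalent to it.

Call $w\ge\tau_{\max}$ a *$\delta$-mixing time* if linear combinations of $\mathbf X_{t-\tau_{\max}},\dots,\mathbf X_t$ have correlation at most $\delta$ with linear combinations of the $\mathbf X_s$, $s<t-w$.

**Theorem 4 (Contemporaneous links).** *Consider any process of Sect. 2.1 with at most $d$ parents per variable; Assumptions 1 are not needed. Let $w$ be a $\delta$-mixing time and suppose that*

$$4(d+1)N^2(w+1)\,\delta^2<\min\{1/8,\ \Delta/2\}.$$

*Then Algorithm 2, with any $\delta$-oracle, returns a graph Markov equivalent to $\mathcal G$.*

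Variances and coefficients enter this condition only through $w$ and $\Delta$.

Last, we locate PCMCI$^+$ in this picture. Its MCI tests have the right order, but its lagged phase can lose a link before they are run. Also, the advantage of larger sets in Theorem 2 concerns the worst case. Runge [2020] conjectures after his Theorem 4 that PCMCI$^+$ has greater effect sizes than PC, and this does not hold for every process.

**Proposition 1 (PC and PCMCI$^+$).**

*(a) With partial correlation tests, neither PC nor PCMCI$^+$ tolerates any $\delta\ge1/\sigma$.*

*(b) There is a linear Gaussian process with a contemporaneous link, each end of which has its own lagged parent, whose smallest effect size in the oracle run is strictly lower for PCMCI$^+$ than for PC.*

## 4 CONCLUSIONS

For Gaussian autoregressions with $d$ lagged parents per variable, no rule for choosing fewer than $2d-1$ conditions protects CI-based discovery against strong autocorrelation. The size of the MCI conditioning set is therefore optimal in the worst case. At this size the tolerance can be made independent of autocorrelation, provided that early test decisions are not final. The lower bound applies to every larger model class that contains the example.

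The results have three main limits.

- **The lower bound concerns effect sizes, not the information in the data.** Score-based methods compare residual variances, which amounts to resolving correlations near $\pm1$ very finely. By (S1) in the SM, they can identify $\mathcal B_j$ from regressions on only $d$ variables. The extra conditions are the price of testing rather than scoring.
- **The example is a worst case.** It uses two aggregations of the same quantities with matching weights.
- **The algorithms are exhaustive and analyzed only for linear Gaussian processes.** Algorithm 1 runs $O(N^{2d+1})$ tests at order $2d-1$.

It remains open whether the same tolerance is possible at the speed of the PCMCI$^+$ lagged phase, and whether order $2d-1$ suffices in Theorem 4.

# Supplementary Material

## S1 Definitions

For a centered random variable, $\|x\|$ is its standard deviation. Every variable has its own noise term, so every finite set of variables has an invertible covariance matrix. If $\Theta$ is its inverse, the partial correlation of $u$ and $v$ given the rest of the set is $-\Theta_{uv}/\sqrt{\Theta_{uu}\Theta_{vv}}$. Moreover, $\Theta_{uu}$ is the maximum of $c_u^2/\|\sum_vc_vv\|^2$ over nonzero coefficient vectors.

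A process is *adjacency faithful* if linked variables are dependent given every finite set of other variables. Constants $c,C$ may change from line to line and depend only on the parameters named in the theorem being proved.

## S2 Proofs

### S2.1 Proof of Theorem 1

We need three lemmas. The first says that a few values of a chain end cannot cancel each other. It is an elementary inequality of Turán type [cf. Nazarov, 1993].

**Lemma S1.** *Let $R$ be one of the $R^{kl}$, and let $t_1,\dots,t_{2d}$ be distinct integers. Then $|c_i|\le C\gamma\,\|\sum_nc_nR_{t_n}\|$ for all coefficients and all $i$.*

*Proof.* Put $p(\omega)=\sum_nc_ne^{\mathrm it_n\omega}$ and $\omega_0=(1-a)/\sqrt m$. For $|\omega|\le\omega_0$,
$$|1-ae^{\mathrm i\omega}|^2\le(1-a)^2+\omega^2\le(1-a)^2(1+1/m).$$
Keeping only the contribution of the first noise process of the chain gives
$$\Big\|\sum_nc_nR_{t_n}\Big\|^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}\frac{b^{2m-2}|p(\omega)|^2}{|1-ae^{\mathrm i\omega}|^{2m}}\,d\omega\ge c\Big(\frac b{1-a}\Big)^{2m}\int_{-\omega_0}^{\omega_0}|p|^2 .$$

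Let $h=\omega_0/(2d)$. For an integer $j\ne0$ put $\theta_j=\sin(jh)/(jh)$, so that $|\theta_j|\le\sin(h)/h\le1-h^2/7$. Define
$$f_j(\omega)=\frac{1-\theta_je^{-\mathrm ij\omega}}{2h(1-\theta_j^2)}\,\mathbf 1_{[-h,h]}(\omega).$$
Then $\int f_j=1$, $\int f_je^{\mathrm ij\omega}=0$ and $\|f_j\|_{L^2}^2=1/(2h(1-\theta_j^2))$. Hence $\|f_j\|_{L^2}\le Ch^{-3/2}$ and $\|f_j\|_{L^1}\le C/h$.

Let $f$ be the convolution of the $2d-1$ functions $f_{t_n-t_i}$, $n\ne i$. It is supported in $[-\omega_0,\omega_0]$, and $\|f\|_{L^2}\le Ch^{-2d}$ by Young's inequality. By construction $c_i=\int f(\omega)e^{-\mathrm it_i\omega}p(\omega)\,d\omega$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma S2.** *Let $(x_v)$ and $(x'_v)$ be two finite, linearly independent families of centered variables. Suppose that*
$$\|x-x'\|\le\theta\min\{\|x\|,\|x'\|\}$$
*whenever $x=\sum c_vx_v$ and $x'=\sum c_vx'_v$. Then corresponding partial correlations satisfy $|\rho-\rho'|\le2\theta(1+\theta)^4(1-\rho^2)$.*

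*Proof.* Let $Q$ be the residual covariance matrix of $(u,v)$ given $\mathcal S$. Then
$$\min_{\mu>0,\ z\in\operatorname{span}\mathcal S}\|\mu u\pm v/\mu-z\|^2=2\big(\sqrt{Q_{11}Q_{22}}\pm Q_{12}\big).$$
The ratio of these two minima is $(1+\rho)/(1-\rho)=\exp(2\operatorname{artanh}\rho)$. Each minimum changes by a factor of at most $(1+\theta)^2$ between the families. So $\operatorname{artanh}\rho$ changes by at most $2\log(1+\theta)$. Over this distance the derivative $1-\tanh^2$ of $\tanh$ changes by a factor of at most $(1+\theta)^4$. ∎

**The table as a graph.** For each $t$, form a table with rows and columns $0,\dots,d$, called *slice $t$*. For $k,l\ge1$:

- cell $(k,l)$ holds $R^{kl}_{t-2}$;
- cell $(k,0)$ holds $U^k_{t-1}$, and cell $(0,l)$ holds $V^l_{t-1}$;
- the corner $(0,0)$ holds $Y_t$.

Call the variables of type $U$, $V$ and $Y$ *margin variables*. Each lies in exactly one slice. View the cells of a slice as the edges of the complete bipartite graph whose vertices are its rows and columns.

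A cut with $i$ rows and $j$ columns on its smaller side contains $(d+1)(i+j)-2ij$ cells. If $i+j=1$, the cut is a *line*, that is, a full row or column of $d+1$ cells. If $s=i+j\in[2,d+1]$, it has at least $(d+1)s-s^2/2\ge2d$ cells. Thus:

$$\text{every cut with fewer than }2d\text{ cells is a line.}\tag{$*$}$$

Let $\mathcal T$ be a set of at most $2d$ variables. A margin variable in $\mathcal T$ *blocks* its own cell. A variable in $\mathcal T$ from chain $(k,l)$, at any time and depth, blocks cell $(k,l)$ in every slice. So each variable blocks at most one cell per slice. A margin variable is *free in $\mathcal T$* if its row and column are joined by a path of unblocked cells of its slice.

**Lemma S3.** *If $z$ is free in $\mathcal T$, then in both processes every $x=\sum_{v\in\mathcal T}c_vv$ satisfies $|c_z|\le C\gamma\|x\|$.*

*Proof.* In slice $t$, let $y,u_k,v_l$ be the coefficients of $Y_t,U^k_{t-1},V^l_{t-1}$, taken as zero for variables outside $\mathcal T$. Give the rows the potentials $p_0=0$ and $p_k=u_k+by$. Give the columns the potentials $q_0=by$ and $q_l=-v_l$. On the cells $(k,0)$, $(0,l)$ and $(0,0)$, the difference between row and column potential is then $u_k$, $v_l$ and $-by$. In particular, it vanishes on unblocked margin cells.

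Substitute (3) and (4) into $x$. In both processes, the margin variables of slice $t$ contribute $b(p_k-q_l)R^{kl}_{t-2}$ for $k,l\ge1$. Suppose this cell is unblocked. Then these terms, from at most $2d$ slices, are the only part of $x$ that involves chain $(k,l)$, and their sum is independent of the rest of $x$. Lemma S1 gives $|p_k-q_l|\le C\gamma\|x\|$.

The potential difference is therefore at most $C\gamma\|x\|$ on every unblocked cell. Summing along a path of at most $2d+1$ such cells proves the claim. ∎

**The bound.** We may assume that $\gamma$ is small. Drive both processes by the same noise. They then differ only in $Y$, by
$$D_t=b\sum_l\eta^{V,l}_{t-1}-b\sum_k\eta^{U,k}_{t-1},\qquad\|D_t\|=b\sqrt{2d}.$$
Let $\mathcal T=\mathcal S\cup\{u,v\}$. There are three cases.

*Case 1: every $Y$-variable in $\mathcal T$ is free.* By Lemma S3, the hypothesis of Lemma S2 holds with $\theta=C\gamma$. Hence $|\rho-\rho'|\le C\gamma$.

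*Case 2: $\mathcal T$ contains a line through a corner.* Write this line as $\mathcal L=\{Y_t\}\cup P$, where $P$ consists of all $U^k_{t-1}$ or of all $V^l_{t-1}$. At most $d-1$ variables of $\mathcal T$ lie outside $\mathcal L$. Put $\mathcal T_0=\mathcal T\setminus\{Y_t\}$.

We first check that $\mathcal T_0$ blocks no cut. In other slices it blocks at most $d-1$ cells. In slice $t$ it blocks at most $2d-1$, so by $(*)$ a blocked cut would be a line. The line $\mathcal L$ is not blocked, since its corner is missing. Any other line meets $P$ in at most one cell and would need $d$ further variables. Hence all margin variables of $\mathcal T_0$ are free in $\mathcal T_0$.

Now work in either process and put $e=Y_t-b\sum_{z\in P}z$. This equals $\eta^Y_t$ or $\eta^Y_t\pm D_t$. It is uncorrelated with all chain variables and has bounded covariance with every margin variable. By Lemma S3,
$$|\operatorname{Cov}(e,x)|\le C\gamma\|x\|\qquad\text{for all }x\in\operatorname{span}\mathcal T_0 .$$
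So the projection $\bar e$ of $e$ onto this span has $\|\bar e\|\le C\gamma$.

Replace $Y_t$ by $Y_t-\bar e$. The noise $\eta^Y_t$ occurs in no other variable. So before and after the replacement, the norm of a linear combination is at least the modulus of its coefficient on $Y_t$. By Lemma S2, the replacement changes partial correlations by at most $C\gamma$.

After the replacement, the precision matrix of $\mathcal T$ is
$$\Theta=\Theta^0+rr^\top/s^2,\qquad s=\|e-\bar e\|\in[1,C].$$
Here $\Theta^0$ is the precision matrix of $\mathcal T_0$ padded with zeros, and $r$ equals $1$ at $Y_t$, $-b$ on $P$, and $0$ elsewhere. Lemma S3 gives $\Theta^0_{zz}\le C\gamma^2$ for $z\in\mathcal L$. Using $|\Theta^0_{uv}|\le\sqrt{\Theta^0_{uu}\Theta^0_{vv}}$, the partial correlation of $u$ and $v$ is:

- $-\operatorname{sign}(r_ur_v)+O(\gamma^2)$ if both lie in $\mathcal L$;
- $O(\gamma)$ if exactly one lies in $\mathcal L$;
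- their partial correlation within $\mathcal T_0$ if neither lies in $\mathcal L$.

The first two expressions are the same for both processes. The third agrees up to $C\gamma$ by Case 1 applied to $\mathcal T_0$.

*Case 3: some $Y_t\in\mathcal T$ is not free, and Case 2 does not apply.* Then $\mathcal T$ blocks a cut of slice $t$ that contains the corner and is not a line. By $(*)$, $\mathcal T$ has exactly $2d$ variables, each blocking a different cell of this slice. In particular, $Y_t$ is its only $Y$-variable.

Consider the residual standard deviation of $Y_t$ given $\mathcal T\setminus\{Y_t\}$. Let $s\ge1$ be the smaller of its values in the two processes. By the symmetry between rows and columns, assume that the row process attains it. The hypothesis of Lemma S2 holds with $\theta=\|D_t\|/s\le C$, so
$$|\rho-\rho'|\le\frac Cs\,(1-\rho^2).$$

For any $z\in\mathcal T\setminus\{Y_t\}$, the variable $Y_t$ is free in $\mathcal T\setminus\{z\}$, again by $(*)$. By Lemma S3, its residual standard deviation given $\mathcal T\setminus\{Y_t,z\}$ is at least $1/(C\gamma)$. Therefore
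$$1-\rho\big(Y_t,z\mid\mathcal T\setminus\{Y_t,z\}\big)^2\le(C\gamma s)^2 .$$

Regard the precision matrix of $\mathcal T$ as a Gram matrix of vectors. The last inequality says that the angle between each vector and that of $Y_t$ has sine at most $C\gamma s$. The angle between any two vectors then has sine at most $2C\gamma s$. For the tested pair this gives $1-\rho^2\le\sqrt{1-\rho^2}\le C\gamma s$, and hence $|\rho-\rho'|\le C\gamma$.

**MCI effect sizes.** All links have lag one. For a link $u\to v$ with coefficient $\beta$, the residuals given the MCI conditions are therefore $\eta^u$ and $\beta\eta^u+\eta^v$. Their correlation is $\beta/\sqrt{1+\beta^2}$.

For $U^1_{t-1}\to Y_t$, the conditions are $U^2_{t-1},\dots,U^d_{t-1}$ and $R^{11}_{t-2},\dots,R^{1d}_{t-2}$. In the column process, the residual $\eta^{U,1}_{t-1}$ is independent of $Y_t$ and these conditions, so the test has value $0$.

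**Adjacency faithfulness.** Let each link have its own coefficient, constant in time, with autodependencies in $(-1,1)$. All such processes are stable. For a given link and finite conditioning set, the partial covariance is an analytic function of the coefficients. It is nonzero when only that link's coefficient is nonzero, since the process then consists of independent pairs or of one AR(1) series, together with white noise.

There are countably many such functions, so almost all coefficient vectors are adjacency faithful. The spectral density matrix is positive definite and jointly continuous in frequency and coefficients. A small perturbation thus changes the variances of all linear combinations by a factor uniformly close to one. By the proof of Lemma S2, it changes all partial correlations uniformly little. ∎

### S2.2 Proof of Theorem 2

**Upper bound on $\delta^*$.** Take $a=0.95$ and $b=0.5$. By stationarity and (2), $(1-a)\|W^{kl,n}_t\|\le b\|W^{kl,n-1}_t\|+1$. So all standard deviations are at most $C_010^m$, where $C_0$ depends only on $d$.

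Choose the largest $m$ with $C_010^m\le\sigma$. If no $m\ge1$ qualifies, the claim holds by enlarging $C$. Otherwise both processes lie in $\mathcal M(\sigma)$, and $\gamma\le C(\log\sigma)^d/\sigma$.

By Theorem 1, answering $(\rho+\rho')/2$ is a $C\gamma$-oracle for both processes at orders up to $2d-2$. A method then has the same output distribution for both. It cannot be correct for both with probability above $1/2$.

For the other direction we need the following lemma.

**Lemma S4.** *There is $\kappa=\kappa(d,K,\tau_{\max})>0$ such that every combination $x=\sum c_vv$ of at most $2d$ variables of $\mathbf X^-_t$ satisfies*
$$\operatorname{Var}(x\mid\mathbf X_s,\ s<t-\tau_{\max})\ge\kappa\sum_vc_v^2 .$$

*Proof.* Write $x=\sum_{n=1}^{\tau_{\max}}c_n^\top\mathbf X_{t-n}$ and $\mathbf X_t=\sum_{k\ge0}\Psi_k\varepsilon_{t-k}$. By (1) and induction, the entries of $\Psi_k$ have modulus at most $(dK)^k$. The coefficient of $\varepsilon_{t-n}$ in $x$ is $z_n=c_n+\sum_{i<n}\Psi_{n-i}^\top c_i$. Hence
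$$\|c_n\|_\infty\le\|z_n\|_\infty+2d(dK)^{\tau_{\max}}\max_{i<n}\|c_i\|_\infty .$$
By induction, $\max_n\|c_n\|_\infty\le C\max_n\|z_n\|_\infty$. The conditional variance equals $\sum_{n\le\tau_{\max}}z_n^\top\Omega z_n$, which is at least $\max_n\|z_n\|_\infty^2/K$. ∎

**Lower bounds on $\delta^*$.** Fix $j$ and write $X^j_t=\sum_{v\in\mathcal B_j}\beta_vv+\varepsilon^j_t$. All partial correlations tested for $\mathcal S=\mathcal B_j$ are zero, so this set is accepted. It suffices to show that every $\mathcal S\not\supseteq\mathcal B_j$ with $|\mathcal S|\le d$ has a test with $|\rho|>2\delta$.

For such a set, a coefficient of modulus at least $1/K$ is missing from the regression. Lemma S4 gives
$$q:=\operatorname{Var}(X^j_t\mid\mathcal S)-\Omega_{jj}\ge\kappa/K^2.\tag{S1}$$

First let $M\ge d$. Let $e$ and $v^\perp$ be the residuals of $X^j_t$ and $v$ given $\mathcal S$. Then
$$q=\sum_{v\in\mathcal B_j\setminus\mathcal S}\beta_v\operatorname{Cov}(e,v^\perp)\le dK\sigma\sqrt{q+K}\,\max_v|\rho(v,X^j_t\mid\mathcal S)| .$$
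Since $q/\sqrt{q+K}$ increases with $q$, some test has $|\rho|\ge c/\sigma$.

Now let $M\ge2d-1$. Add the elements of $\mathcal B_j\setminus\mathcal S$ to $\mathcal S$ one at a time. Let $\rho_i$ be the partial correlation of $X^j_t$ with the $i$-th added element, given the current set. These are at most $d$ tests of order at most $2d-1$, and
$$1-\sum_i\rho_i^2\le\prod_i(1-\rho_i^2)=\frac{\operatorname{Var}(X^j_t\mid\mathcal S\cup\mathcal B_j)}{\operatorname{Var}(X^j_t\mid\mathcal S)}.\tag{S2}$$
The right side is at most $K/(K+q)$. By (S1), some $|\rho_i|\ge c$. ∎

### S2.3 Proof of Theorem 3

Put $L=\log(N\sigma/\alpha)$. In this proof, norms are Euclidean and $\varepsilon^j\in\mathbb R^T$ is the vector of innovations of $X^j$. For $\mathcal A\subseteq\mathbf X^-_t$ with $|\mathcal A|\le2d$, let $X_{\mathcal A}$ be the $T\times|\mathcal A|$ data matrix and $\Pi_{\mathcal A}$ the projection onto its columns. There are at most $e^{CL}$ such sets. We establish four events, each at a cost of at most $\alpha/4$ in probability.

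(i) By Markov's inequality, $\|X_{\mathcal A}\|_F^2\le\Gamma T$ for all $\mathcal A$, where $\Gamma=4N\tau_{\max}\sigma^2/\alpha$.

(ii) By chi-square concentration, $T/(2K)\le\|\varepsilon^j\|^2\le2KT$ for all $j$.

(iii) $X_{\mathcal A}^\top X_{\mathcal A}\succeq c_1^2TI$ for all $\mathcal A$ and a constant $c_1>0$. We use a small-ball argument as in Simchowitz et al. [2018]. Fix a unit vector $z$ and consider every $\tau_{\max}$-th entry of $X_{\mathcal A}z$. By Lemma S4, each has modulus at least $\sqrt\kappa/2$ with probability at least $0.6$, given the earlier ones. Azuma's inequality gives $\|X_{\mathcal A}z\|\ge2c_1\sqrt T$ except with probability $e^{-cT}$. Take a union bound over all $\mathcal A$ and over a $c_1/\sqrt\Gamma$-net of the unit sphere, which has at most $e^{CL}$ points. Then (i) extends the bound, with constant $c_1$, to all $z$.

(iv) $\|\Pi_{\mathcal A}\varepsilon^j\|^2\le CL$ for all $\mathcal A$ and $j$. We use Theorem 1 of Abbasi-Yadkori et al. [2011]. Suppose row $t$ of $X$ is determined by the past, and $\varepsilon_t$ given the past is centered Gaussian with variance at most $K$. Then for fixed $V\succ0$, with probability at least $1-\alpha'$,
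$$\varepsilon^\top X(V+X^\top X)^{-1}X^\top\varepsilon\le K\log\frac{\det(V+X^\top X)}{\det V}+2K\log\frac1{\alpha'} .$$
Take $X=X_{\mathcal A}$, $V=c_1^2TI$ and $\alpha'=e^{-CL}$, with a union bound. By (iii), the left side is at least $\|\Pi_{\mathcal A}\varepsilon^j\|^2/2$. By (i), the right side is at most $CL$.

Assume these events and write $\mathrm{RSS}(\mathcal A)$ for the residual sum of squares of $X^j$ on $\mathcal A$. If $\mathcal A\supseteq\mathcal B_j$, then
$$\hat\rho(v,X^j_t\mid\mathcal A)^2=1-\frac{\mathrm{RSS}(\mathcal A\cup\{v\})}{\mathrm{RSS}(\mathcal A)}\le\frac{\|\Pi_{\mathcal A\cup\{v\}}\varepsilon^j\|^2}{\|\varepsilon^j\|^2}\le\frac{CL}T .$$
If $\mathcal S\not\supseteq\mathcal B_j$ and $|\mathcal S|\le d$, then (iii) and (iv) give
$$\mathrm{RSS}(\mathcal S)-\mathrm{RSS}(\mathcal S\cup\mathcal B_j)\ge\big(c_1\sqrt T/K-\sqrt{CL}\big)^2\ge cT,$$
while $\mathrm{RSS}(\mathcal S\cup\mathcal B_j)\le2KT$. The sample version of (S2) yields a test with $|\hat\rho|\ge c_2$, for a constant $c_2>0$. Choose $\delta=c_2/2$ and take $T/L$ large enough. ∎

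### S2.4 Proof of Theorem 4

The true graph is accepted by the Markov condition. So the output $\mathcal H$ has no more links than $\mathcal G$, and it suffices to show $\ell(\mathcal H)<\Delta$. Put $\zeta^2=4(d+1)\delta^2$ and $\theta=N^2(w+1)\zeta^2$.

Let $e^j$ be the residual of $X^j_t$ given $\mathcal P_{\mathcal H}(X^j_t)$, scaled to unit variance. All tests for $\mathcal H$ have $|\rho|\le2\delta$. Add up to $d+1$ elements of $\mathcal D_j$ to the parents one at a time, which takes tests of order at most $2d$. As in (S2), they explain at most a fraction $\zeta^2$ of the variance of $e^j$. Hence $e^j$ has absolute correlation at most $\zeta$ with every combination of at most $d+1$ elements of $\mathcal D_j$. We use this twice.

First, if $i$ precedes $j$ in a causal order of $\mathcal H$, then $e^i$ is such a combination. So $\operatorname{Cov}(e)=I+E$, where $E$ has zero diagonal and $\|E\|_F^2\le\theta$.

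Second, each true noise term $\eta^i_{t-n}$ with $1\le n\le w$ is such a combination. These terms are orthogonal to each other and to the $\mathbf X_s$ with $s<t-w$, and together with the latter they span the past. So the projection $\bar e^j$ of $e^j$ onto the past has variance at most $Nw\zeta^2+\delta^2$. Thus $\operatorname{tr}\operatorname{Cov}(\bar e)\le\theta$.

Before scaling, $e-\bar e$ is the image of $\varepsilon_t$ under a matrix that is unit triangular in a causal order of $\mathcal H$. Therefore
$$\ell(\mathcal H)=-\tfrac12\log\det\operatorname{Cov}(e-\bar e)=-\tfrac12\log\det(I+F),\qquad F=E-\operatorname{Cov}(\bar e).$$
Since $\theta<1/8$, we have $\|F\|_F\le\sqrt\theta+\theta<1/2$. Apply $\log(1+x)\ge x-x^2$ to the eigenvalues of $F$ to obtain
$$\ell(\mathcal H)\le\tfrac12\big(\theta+(\sqrt\theta+\theta)^2\big)\le2\theta<\Delta .\qquad∎$$

### S2.5 Proof of Proposition 1

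All noise terms below are standard Gaussian, and $P$ and $Q$ are independent standard white noise series.

(a) Let $R$ be an AR(1) process with positive coefficient and standard deviation $\sigma$, and let $Y_t=\frac12R_{t-1}+\frac12Q_{t-1}+\eta^Y_t$. This process lies in $\mathcal M(\sigma)$, and $\rho(Q_{t-1},Y_t)=(\sigma^2+5)^{-1/2}<1/\sigma$. The oracle may answer $0$. Both algorithms then delete this link in their first iteration and never restore it.

(b) Let
$$X_t=P_{t-1}+\eta^X_t,\qquad Y_t=X_t+\tfrac14Q_{t-1}+\eta^Y_t,\qquad Z_t=Y_t+\eta^Z_t .$$
The five variables $P_{t-1},Q_{t-1},X_t,Y_t,Z_t$ are independent of all others, and we drop their time indices. For $\mathcal S\subseteq\{P,Q,Z\}$, the conditional precision matrix of $(X,Y)$ gives
$$\rho(X,Y\mid\mathcal S)^2=\frac{\nu}{(\nu+s)(1+s\,\mathbf 1_{Z\in\mathcal S})}.$$
Here $\nu=1$ if $P\in\mathcal S$ and $\nu=2$ otherwise, while $s=1$ if $Q\in\mathcal S$ and $s=17/16$ otherwise.

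At order one, PC separates $X$ from $Z$ and $P$ from $Y$. It therefore tests the link $X\to Y$ exactly given $\emptyset$, $\{P\}$, $\{Q\}$, $\{Z\}$ and $\{Q,Z\}$. The smallest value of $\rho^2$ among these is $512/1617>0.31$, attained at $\{Z\}$.

PCMCI$^+$ obtains the lagged conditions $\{P,Q\}$ and then adds the contemporaneous neighbor $Z$. This test has $\rho^2=1/4$. ∎
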